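# Hindsight-Affine Decision Rules for Two-Stage Covering Problems: Tight Bounds on the Competitive Ratio under Box and Axis-Symmetric Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Poursoltani and Delage approximate two-stage regret minimization with recourse rules that are affine both in the uncertain parameters and in the decisions of the hindsight benchmark. This paper asks what the second group of variables is worth. We answer the question for the competitive ratio (one plus the worst-case relative regret) of two-stage covering linear programs with non-negative data and no first-stage constraint other than non-negativity. Suppose that demand ranges over a box, or over any axis-symmetric compact convex set, that lies in the non-negative orthant and excludes zero. Hindsight-affine rules then come within a factor $O((\log n/\log\log n)^2)$ of the optimal ratio, where $n$ is the number of decision variables, and this order is attained. Rules that are affine in the demand alone can lose a factor linear in the number of constraints, already on boxes. Under the Gap Exponential Time Hypothesis, no polynomial time algorithm estimates the optimal ratio on boxes within $o((\log N/\log\log N)^2)$, where $N$ is the input size. Finally, the guarantee fails for simplex uncertainty sets.

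## 1 Introduction

A decision maker who minimizes worst-case relative regret compares her cost with that of a benchmark who knew the scenario in advance. Poursoltani and Delage (2019) showed that, for two-stage linear programs, this criterion leads to an ordinary two-stage robust problem. Under right-hand side uncertainty, their adversary chooses both the scenario $\zeta$ and a benchmark plan $(x',y')$ that is feasible for it. Applying the affine decision rules of Ben-Tal et al. (2004) to this reformulation makes the recourse an affine function of $(\zeta,x',y')$. We call such a rule *hindsight-affine*. It can be implemented, since the benchmark can be computed once $\zeta$ is observed.

The dependence on $(x',y')$ is the distinctive feature of this scheme, yet the theory supporting the scheme makes no use of it. The exactness proofs for right-hand side uncertainty (Propositions 7 and 10 of that paper) set the coefficients of $x'$ and $y'$ to zero. We therefore ask how much these variables can improve the approximation, and whether another tractable conservative approximation could do better.

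We study these questions for covering problems with non-negative data and first-stage feasible set $\mathbb{R}^{n_x}_+$, the usual setting for worst-case analyses of affine rules. Let there be $m$ constraints, $n_x$ first-stage variables and $n_y$ recourse variables, and put

$$L(n):=\frac{e+\ln n}{\ln(e+\ln n)} .$$

This function is non-decreasing, at least $e$, and of order $\log n/\log\log n$. Our contributions are the following.

- For boxes, hindsight-affine rules certify a competitive ratio within a factor $42L(n_x)L(n_y)$ of the optimum. The factor doubles for axis-symmetric convex sets of non-negative demands, which include two-sided budgeted sets. It depends neither on $m$ nor on the magnitude of the data.
- On boxes, ordinary affine rules can select a first-stage decision that is suboptimal by a factor $\Omega(m)$. Hindsight-affine rules can select one that is suboptimal by a factor $\Omega(L(n_x)L(n_y))$. On simplex sets, the hindsight-affine bound can exceed the optimum by a factor $\Omega(\sqrt m)$.
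- Under the Gap Exponential Time Hypothesis (Gap-ETH), no polynomial time algorithm approximates the optimal ratio on boxes within $o(L(N)^2)$, where $N$ is the input size. As a function of $N$, the linear program of Poursoltani and Delage thus has the best order of guarantee among all tractable conservative approximations of this class.

Section 2 discusses related work and Section 3 introduces the model. Section 4 establishes the guarantee, Section 5 presents the examples, and Section 6 proves the hardness result.

## 2 Literature Review

Most approximation results on regret concern uncertain costs. For single-stage linear programs with interval costs, evaluating the worst-case regret is strongly NP-hard (Averbakh and Lebedev 2005). The midpoint solution is a 2-approximation (Conde 2010), and Kasperski and Zieliński (2026) obtain constant-factor hardness under the Unique Games Conjecture. The midpoint guarantee fails with two stages (Goerigk et al. 2020). Bertsimas and Dunning (2020) and Poursoltani and Delage (2019) develop reformulations for adaptive problems with relative objectives. Lifting is known to improve affine rules (Chen and Zhang 2009), and Leclère (2026) characterizes when affine rules are exact for all right-hand sides. We know of no earlier approximation factor for hindsight-affine rules outside the cases where they are exact.

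The closest results concern the worst-case *cost* of covering problems and are listed in Table 1. For a single budget constraint, Feige et al. (2007) prove hardness of order $\log n/\log\log n$ under an exponential-time assumption.

Table 1: Guarantees for Affine Rules in Two-Stage Covering Problems

| Reference | Criterion | Uncertainty Set | Factor |
|---|---|---|---|
| Bertsimas and Goyal (2012) | Worst-case cost | Convex | $O(\sqrt m)$ |
| El Housni and Goyal (2021) | Worst-case cost | One budget | $O(L(n_y))$ |
| El Housni et al. (2021) | Worst-case cost | $s$ packing constraints | $O(L(s)L(n_y))$ |
| This paper | Competitive ratio | Box, axis-symmetric | $O(L(n_x)L(n_y))$ |

These results do not carry over to regret. On a box, the worst-case cost problem is deterministic, so all of our difficulty comes from the benchmark. The demands that a benchmark of a given cost can serve form a polytope with possibly exponentially many facets, for which $L(s)$ is no longer logarithmic in the input size. Moreover, one rule must handle all benchmark costs at once.

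We borrow several techniques. Covering some constraints statically and the others linearly, and justifying the split by rounding a dual solution, follows Gupta et al. (2014), El Housni and Goyal (2021) and El Housni et al. (2021). Our rounding also draws the scale of each benchmark purchase at random, from the "equal revenue" density familiar in pricing. Our reduction combines the layered construction of Dinur et al. (2005) with sets of mutually inconsistent answers, in the spirit of Feige et al. (2007). It controls the instance size through unordered questions, as in birthday repetition (Aaronson et al. 2014; Manurangsi and Raghavendra 2017).

## 3 Two-Stage Covering Problems and Their Affine Approximations

We write $[n]:=\{1,\dots,n\}$, $A_i$ for the $i$-th column of $A$, $\mathbf e_i$ for a unit vector, and $|z|$ for the sum of the entries of $z\ge0$. Minima, maxima, positive and negative parts, and the product $\circ$ act entrywise.

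The cost of a first-stage decision $x\ge0$ under demand $\zeta$ is

$$f(x,\zeta):=c^Tx+Q(\zeta-Ax),\qquad Q(h):=\min\{d^Ty \mid By\ge h,\ y\ge0\},$$

and the best cost in hindsight is $f^*(\zeta):=\min_{x\ge0}f(x,\zeta)$. The following assumption holds throughout.

**Assumption 1.** *The matrices $A\in\mathbb{R}^{m\times n_x}$ and $B\in\mathbb{R}^{m\times n_y}$ are non-negative, $B$ has no zero row, and $c,d>0$. The set $\mathcal U\subset\mathbb{R}^m_+$ is non-empty, compact and convex, and $0\notin\mathcal U$.*

By duality, $Q(h)=\max_{\lambda\in\Lambda}\lambda^Th$ for the polytope $\Lambda:=\{\lambda\ge0\mid B^T\lambda\le d\}$. Both $Q$ and $f^*$ are monotone, subadditive and positively homogeneous. Furthermore, $Q(h)=Q(h^+)$, and $f^*>0$ on $\mathcal U$. The competitive ratio and its optimal value are

$$\rho(x):=\max_{\zeta\in\mathcal U}\frac{f(x,\zeta)}{f^*(\zeta)},\qquad \rho^*:=\min_{x\ge0}\rho(x).$$

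The worst-case relative regret of $x$ is $\rho(x)-1$.

Proposition 11 of Poursoltani and Delage (2019) reformulates this problem over the lifted set

$$\mathcal U':=\{(\zeta,x',y')\mid \zeta\in\mathcal U,\ x'\ge0,\ y'\ge0,\ Ax'+By'\ge\zeta\}.$$

With affine rules, their reformulation becomes

$$\begin{aligned}
\rho_H:=\inf_{\rho,\ x\ge0,\ y(\cdot)\text{ affine}}\quad&\rho\\
\text{subject to}\quad& c^Tx+d^Ty(\zeta,x',y')\le\rho\,(c^Tx'+d^Ty')&&\text{on }\mathcal U',\\
&Ax+By(\zeta,x',y')\ge\zeta,\quad y(\zeta,x',y')\ge0&&\text{on }\mathcal U'.
\end{aligned}\tag{1}$$

For polyhedral $\mathcal U$, duality turns (1) into a linear program of polynomial size. Taking $(x',y')$ optimal for $\zeta$ shows that every feasible solution satisfies $\rho(x)\le\rho$, so the approximation is conservative. An *ordinary* affine rule is one that depends on $\zeta$ only.

## 4 Near-Optimality of Hindsight-Affine Decision Rules

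The guarantee relies on one property of the uncertainty set.

**Assumption 2.** *There are a minimizer $\zeta^0$ of $f^*$ over $\mathcal U$, a vector $v\ge\zeta^0$ and a number $\kappa\ge1$ such that $[\zeta^0,v]\subseteq\mathcal U\subseteq[0,\kappa v]$.*

**Proposition 1.** *Under Assumptions 1 and 2,*

$$\rho^*\le\rho_H\le 42\,\kappa\,L(n_x)L(n_y)\,\rho^* .$$

*The upper bound is met by a rule $y=y^0+Yx'+y'$ with $y^0\ge0$ and $Y\ge0$.*

This rule does not read the demand at all. It buys a fixed reserve, replaces each first-stage purchase of the benchmark by a fixed bundle of recourse actions, and copies the benchmark's recourse. The next lemma, proved in Appendix A, determines which share of each constraint is assigned to the reserve.

**Lemma 2.** *Let $d=\mathbf 1$, and let $M\in\mathbb{R}_+^{m\times n}$ have all its non-zero entries in $[\tau,n\tau]$ for some $\tau>0$. Put $\eta:=1/L(n)$ and suppose that, for some $\alpha>0$,*

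$$Q\big(\min(\mathbf 1,Mz)-\tfrac{\eta}{2}\mathbf 1\big)\le\alpha(1+|z|)\qquad\forall z\ge0 .$$

*Then some $\theta\in[0,1]^m$ satisfies*

$$Q(\theta)+\max_{i\in[n]}Q\big((\mathbf 1-\theta)\circ M_i\big)\le40\,L(n)L(n_y)\,\alpha .$$

*Proof of Proposition 1.* Rows with $v_r=0$ have no demand and can be deleted. After rescaling the rows, the unit of cost and the variables, we may assume that $v=\mathbf 1$, $f^*(\zeta^0)=1$, $c=\mathbf 1$ and $d=\mathbf 1$. Let $x^*$ be optimal, and put $\alpha:=\rho^*\ge1$, $a:=Ax^*$ and $\eta:=1/L(n_x)$. Then $|x^*|\le f(x^*,\zeta^0)\le\alpha$.

For $z\ge0$, the scenario $\zeta:=\max(\zeta^0,\min(\mathbf 1,Az))$ belongs to $\mathcal U$. Since $\zeta\le\zeta^0+Az$, we have $f^*(\zeta)\le1+|z|$. Hence

$$Q\big(\min(\mathbf 1,Az)-a\big)\le f(x^*,\zeta)\le\alpha(1+|z|)\qquad\forall z\ge0. \tag{2}$$

Define

$$x:=\kappa\Big(2L(n_x)\,x^*+\frac{\alpha}{n_x}\mathbf 1\Big),\qquad J:=\Big\{r \;\Big|\; a_r<\frac\eta2\ \text{ and }\ A_{ri}\le\frac{n_x}{\alpha}\ \ \forall i\Big\}.$$

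Then $|x|\le\kappa\alpha(2L(n_x)+1)$. Every row $r\notin J$ satisfies $(Ax)_r\ge\kappa$, so it is covered in all scenarios.

On the rows of $J$, write $A=M+R$, where $M$ keeps the entries that are at least $1/\alpha$ and $R$ keeps the others. Set both matrices to zero outside $J$. By the definition of $J$,

$$\big(\min(\mathbf 1,Mz)-\tfrac\eta2\mathbf 1\big)^+\le\big(\min(\mathbf 1,Az)-a\big)^+ .$$

In view of (2), Lemma 2 applies to $M$ with $\tau=1/\alpha$. Let $\theta$ be the vector it provides.

To deal with $R$, let $a_J$ equal $a$ on $J$ and zero elsewhere. The entries of $\alpha R_i$ are below 1 and those of $a_J$ are below $1/2$, so

$$\alpha R_i\le\big(\min(\mathbf 1,\alpha A_i)-a\big)^++a_J,\qquad a_J\le\big(\min(\mathbf 1,2a)-a\big)^+ .$$

Applying (2) at $z=\alpha\mathbf e_i$ and at $z=2x^*$ gives $\alpha Q(R_i)\le\alpha(1+\alpha)+\alpha(1+2\alpha)$. Thus $Q(R_i)\le5\alpha$.

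Let $y^0$ attain $Q(\kappa\theta)$, let $Y_i$ attain $Q((\mathbf 1-\theta)\circ M_i+R_i)$, and put $y:=y^0+Yx'+y'\ge0$. For $(\zeta,x',y')\in\mathcal U'$ and $r\in J$,

$$\zeta_r=\theta_r\zeta_r+(1-\theta_r)\zeta_r\le\kappa\theta_r+(1-\theta_r)(Mx'+Rx'+By')_r\le(By)_r .$$

The rule is therefore feasible. The benchmark's cost $t:=|x'|+|y'|$ is at least $f^*(\zeta^0)=1$, so

$$\begin{aligned}
|x|+|y|&\le\Big(|x|+\kappa Q(\theta)+\max_iQ\big((\mathbf 1-\theta)\circ M_i\big)+5\alpha\Big)t\\
&\le\kappa\alpha\big(40L(n_x)L(n_y)+2L(n_x)+6\big)\,t .
\end{aligned}$$

Since $L\ge e$, this is at most $42\kappa\alpha L(n_x)L(n_y)\,t$. □

**Definition 1.** *A set is "axis-symmetric" about $\bar\zeta$ if it is invariant under each of the $m$ reflections $\zeta_r\mapsto2\bar\zeta_r-\zeta_r$.*

**Corollary 3.** *Under Assumption 1, Proposition 1 holds with $\kappa=1$ if $\mathcal U$ is a box, and with $\kappa=2$ if $\mathcal U$ is axis-symmetric.*

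*Proof.* For a box, take its lowest and highest corners as $\zeta^0$ and $v$. In the axis-symmetric case, reflection and monotonicity yield a minimizer $\zeta^0\le\bar\zeta$. The convex hull of its images under the reflections contains $[\zeta^0,\bar\zeta]$. Finally, symmetry and $\mathcal U\subset\mathbb{R}^m_+$ give $\mathcal U\subseteq[0,2\bar\zeta]$, so we can take $v=\bar\zeta$. □

Corollary 3 covers the budgeted sets $\{\bar\zeta+\hat\zeta\circ\delta\mid\|\delta\|_\infty\le1,\ \|\delta\|_1\le\Gamma\}$, intersections of such sets with a common center, and axis-parallel ellipsoids, provided that they satisfy Assumption 1. The result is of interest when demands can come close to zero. If every demand varies by at most a constant factor, a static plan already has a constant ratio.

## 5 Limits of Affine Decision Rules

In the instances below, a variable *covers* a row if it has coefficient 1 there, and unspecified coefficients are zero. Each instance has an *anchor* row, whose demand is fixed at 1. The anchor is covered only by a dedicated recourse variable of unit cost. All other demands can vanish simultaneously, so $\rho(x)\ge1+c^Tx$.

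In an *anchored box*, each non-anchor demand ranges over an interval $[0,u_r]$, and we set $u$ to zero on the anchor. Any $(\zeta,x',y')\in\mathcal U'$ then satisfies $\zeta\le\min(u,Ax')+By'$. Consequently,

$$f(0,\zeta)\le Q\big(\min(u,Ax')\big)+d^Ty',\qquad d^Ty'\ge1 .\tag{3}$$

### 5.1 The Case of Ordinary Affine Rules

**Proposition 4.** *For every $m\ge9$, there is a box instance with $n_x=1$, $n_y=2$ and $\rho_H\le2$ in which every optimal solution of (1) restricted to ordinary affine rules has $\rho(x)\ge m/16$.*

*Proof.* Besides the anchor, take $k=m-1$ rows with demands in $[0,D]$, where $D=k/8\ge1$. All $k$ rows are covered by a first-stage variable $x$ of cost 1 and by a recourse variable $y$ of cost 2. Then $f^*(\zeta)=1+\max_{r\in[k]}\zeta_r$. The choice $x=0$, $y=x'+y'$ shows that $\rho_H\le2$.

The static solution $x=D$ certifies the ratio $1+D$, so an optimal ordinary rule does too. At zero demand, this gives $x+2y(0)\le D$. Put $g:=D-x-y(0)\ge0$. Feasibility requires $y(D\mathbf e_r)\ge y(0)+g$ for each $r$, and hence $y(D\mathbf 1)\ge kg$ because $y$ is affine.

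At $\zeta=D\mathbf 1$ we obtain $2kg\le(1+D)^2\le4D^2$, that is, $g\le D/4$. Therefore

$$x=2(D-g)-\big(x+2y(0)\big)\ge D/2,$$

and $\rho(x)\ge1+k/16\ge m/16$. □

The hindsight variables thus reduce the loss on boxes from at least linear to polylogarithmic. Since $\rho(x)$ is computed with optimal recourse, re-optimizing the second stage does not remove the loss in Proposition 4.

### 5.2 The Case of Hindsight-Affine Rules

We need the wrap-around rule of McNaughton (1959).

**Lemma 5.** *Consider items with non-negative demands, partitioned into classes. Call a set admissible if it has at most $\ell$ items, all from different classes. Let $\Delta$ be the larger of the greatest class demand and $1/\ell$ times the total demand. Then admissible sets of total weight at most $\Delta$ fractionally cover all demands.*

*Proof.* Lay out the demands as consecutive half-open intervals in $[0,\ell\Delta)$, class by class. For $t\in[0,\Delta)$, the items whose intervals meet $t+\Delta\mathbb Z$ form an admissible set. Weight each set by the measure of the values of $t$ that produce it. □

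**Proposition 6.** *For every integer $\ell\ge6$, there is a box instance with $n_x,n_y\le\ell^{O(\ell)}$ and $\rho^*\le32$ in which every optimal solution of (1) has $\rho_H\ge\rho(x)\ge\ell^2/64$. In particular, $\rho(x)/\rho^*=\Omega(L(n_x)L(n_y))$.*

*Proof.* Put $G:=\ell^3$, $n:=G^{\ell+1}$ and $\tau_s:=\ell G^{-s}$. The anchored box has rows $(s,i)\in[\ell]\times[n]$, with $u_{(s,i)}=\tau_s$. First-stage variable $i\in[n]$ costs 1 and covers the rows $(1,i),\dots,(\ell,i)$. Denote these $n$ columns by $\bar A$. A further first-stage variable $x_0$ has column $u$ and cost $\ell^2/32$.

For each level $s$, partition $[n]$ into $G^s$ cells of equal size, and partition the cells into groups of $G$. For every non-empty set of at most $\ell$ cells of one group, a recourse variable of cost $\ell$ covers the rows $(s,i)$ with $i$ in these cells. Such a variable covers at most $n\tau_s$ rows. We have $n_x,n_y\le\ell^{O(\ell)}$, so $L(n_x)$ and $L(n_y)$ are $O(\ell)$.

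We first bound $\rho^*$. Fix $z\ge0$. The largest entry of $\min(u,\bar Az)$ in a cell of level $s$ is at most $\tau_s$. It is also at most

$$\tau_{s+1}+\sum_{i\in\text{cell}:\ z_i>\tau_{s+1}}\min(\tau_s,z_i).$$

Apply Lemma 5 to each group, with the cells as items and singleton classes. Level $s$ is then covered at cost at most

$$\ell G^{s-1}\tau_s+G^s\tau_{s+1}+\sum_{i:\ z_i>\tau_{s+1}}\min(\tau_s,z_i).$$

Summed over $s$, the first two terms give $\ell(\ell^2+\ell)/G\le2$. An index $i$ contributes at most $z_i$ at the first level where it appears, and a geometric sum of at most $2z_i$ afterwards. Hence $Q(\min(u,\bar Az))\le2+3|z|$. Lemma 5 also gives $Q(u)\le\ell^2$. For a benchmark $x'=(x'_0,z)$, inequality (3) now yields

$$f(0,\zeta)\le\ell^2x'_0+3|z|+3d^Ty',$$

so $\rho^*\le32$.

Next, consider a feasible solution of (1) with $x_0\le1/2$, and put $X:=\sum_{i\ge1}x_i$. We use only benchmarks with $x'=(0,z)$ whose recourse pays for the anchor alone. Let $P\in\mathcal U'$ have $z=\mathbf 1/n$ and all non-anchor demands equal to $1/(2n)$. Its benchmark costs 2.

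Fix $s$, and let $y^s$ be the block of recourse variables of level $s$. For $\xi\in[0,1]^n$, consider the point of $\mathcal U'$ with $z=\zeta_{(s,\cdot)}=\tau_s\xi$ and no demand at other levels. On these points, $y^s=y^0+\sum_i\xi_iY_i$ for some vectors $y^0$ and $Y_i$. Non-negativity gives $y^0\ge\sum_iY_i^-$. Feasibility of row $(s,i)$ at $\xi=\mathbf e_i$ gives

$$x_i+(By^0)_{(s,i)}+|Y_i^+|\ge\tau_s/2 .$$

Summing over $i$ and multiplying by $\pi:=1/(n\tau_s)\le\ell^{-4}$, we get

$$|y^0|+\pi\sum_i|Y_i^+|\ge\tfrac12-\pi X .$$

At the point $P_s$ given by $\xi=\pi\mathbf 1$, we have $y^s\ge\frac12y^0+\pi\sum_iY_i^+$. Therefore $|y^s(P_s)|\ge\frac12(\frac12-\pi X)$.

Now $P$ is the midpoint of $P_s$ and the point of $\mathcal U'$ that has $z=\mathbf 1/n$, no demand at level $s$, and demands $1/n$ at the other levels. Non-negativity gives $|y^s(P)|\ge\frac14(\frac12-\pi X)$. Summing over the levels, the total cost at $P$ is at least

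$$X+\frac{\ell^2}{4}\Big(\frac12-\frac{X}{\ell^4}\Big)\ge\frac{\ell^2}{8}.$$

This solution therefore has objective value at least $\ell^2/16$. The static solution $x_0=1$ has the smaller value $1+\ell^2/32$. Every optimal solution thus has $x_0>1/2$, and so $\rho(x)\ge\ell^2/64$. □

### 5.3 The Case of Simplex Uncertainty

On simplex sets, affine rules are exact for the worst-case cost (Bertsimas and Goyal 2012). They remain exact for regret if $f^*$ is affine (Poursoltani and Delage 2019, Proposition 7). The next example shows that neither that condition nor our Assumption 2 can simply be dropped.

**Proposition 7.** *For every $k\ge1$, there is an instance with $m=k+1$ and $\mathcal U$ a $k$-dimensional simplex such that $\rho^*\le1+\sqrt k$ and $\rho_H\ge k/4$.*

*Proof.* Let the $k$ non-anchor demands range over $\{\zeta\ge0\mid|\zeta|\le k\}$. One first-stage variable covers all $k$ rows, each row has its own recourse variable, and all costs are 1. Then $f^*(\zeta)=1+\max_{r\in[k]}\zeta_r$. The decision $x=\sqrt k$ costs $1+\sqrt k$ if $\max_r\zeta_r\le\sqrt k$, and at most $1+k$ otherwise. Hence $\rho^*\le1+\sqrt k$.

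Consider pairs $(\zeta,x')$, with $y'$ paying for the anchor alone. For each $r\in[k]$,

$$P:=\big(\tfrac12\mathbf 1,\,1\big)=\frac1{2k}\,(k\mathbf e_r,\,k)+\Big(1-\frac1{2k}\Big)\cdot\frac{k}{2k-1}\,(\mathbf 1-\mathbf e_r,\,1)$$

is a convex combination of two points of $\mathcal U'$. A feasible rule has $y_r\ge k-x$ at the first point and $y_r\ge0$ at the second. Its cost at $P$ is thus at least $x+(k-x)/2\ge k/2$, whereas the benchmark costs 2. □

## 6 Hardness of Tighter Conservative Approximations

We now show that, under Gap-ETH, a loss of the order found in Proposition 6 is unavoidable for tractable conservative approximations. We use three standard ingredients.

First, call a 3-CNF formula *regular* if each clause has three distinct variables and each variable occurs in five clauses. Call it *far* if every assignment violates at least a fraction $\varepsilon_0$ of the clauses. For some constant $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable regular formulas from far ones (Arora et al. 1998; Feige 1998).

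Second, Gap-ETH (Dinur 2016; Manurangsi and Raghavendra 2017) asserts that, for some $\varepsilon_0,\gamma>0$, satisfiable and far formulas with $n$ variables and $O(n)$ clauses cannot be distinguished in time $O(2^{\gamma n})$. We may assume that these formulas are regular. Indeed, the reductions of Papadimitriou and Yannakakis (1991) and Feige (1998) change the size and the gap by constant factors only.

Third, a *random pair* $(C,v)$ consists of a uniformly random clause and a uniformly random variable of that clause. Draw $p$ independent pairs. One player sees the clauses and names a satisfying assignment for each. Another sees the variables and names a value for each. For a far formula, the parallel repetition theorem (Raz 1998) states that they agree on all $p$ variables with probability at most $2^{-c_0p}$, where $c_0>0$ depends only on $\varepsilon_0$. By averaging, the bound also holds for players who randomize or abstain.

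**Proposition 8.** *Let a regular formula with $n$ variables, an integer $\ell\ge2$ and a number $\delta\in(0,1]$ be given. For some $p=O(\log(\ell/\delta))$ and $k=\ell p$, one can construct in time $(2+n/k)^{O(k)}n^{O(p)}$ a box instance satisfying Assumption 1 such that:*

1. *if the formula is satisfiable, then $\rho^*\ge(1+\ell^2)/2$;*
2. *if the formula is far, then $\rho^*\le1+\delta$.*

*Proof.* Choose integers $q\le p$, both $O(\log(\ell/\delta))$, such that

$$\ell^3\,2^{-c_0q}\le\delta/2,\qquad \ell^2\,7^q\,2^{-c_0p}\le\delta .$$

**Layers.** Draw $k$ independent pairs $(C_j,v_j)$. For $s\in[\ell]$, let $T_s$ be the *multiset* $\{C_1,\dots,C_{sp},v_{sp+1},\dots,v_k\}$, and let $\mu_s$ be its law. By exchangeability, $T_\ell,T_{\ell-1},\dots,T_1$ is a Markov chain. Each step picks $p$ of the clauses uniformly at random and replaces each by a random one of its variables.

A *label* of $T$ consists of a color in $[\ell^2]$ and an assignment to the variables occurring in $T$ that satisfies its clauses. For $s<s'$, a label of $T_{s'}$ restricts to a label of $T_s$ with the same color. If the formula is far, then any choice of labels $F_s(T)$ satisfies

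$$\Pr\big[F_{s'}(T_{s'})\text{ restricts to }F_s(T_s)\big]\le2^{-c_0p}\qquad(s<s').\tag{4}$$

To see this, condition on all pairs except those with $sp<j\le(s+1)p$. Then $T_{s'}$ depends only on the $p$ remaining clauses and $T_s$ only on the $p$ remaining variables, so parallel repetition applies.

Separately, let $W$ be the set of ordered $q$-tuples of clauses, and put $\nu:=1/|W|$. A label $b$ of $w\in W$ is an assignment to its variables that satisfies its clauses, so $w$ has at most $7^q$ labels. For a $q$-tuple $v$ of variables, write $v\sim w$ if $v_j$ occurs in $w_j$ for every $j$. If some $T$ or $w$ has no label, the formula is unsatisfiable and we output a deterministic instance, for which $\rho^*=1$.

**The instance.** The anchored box has a row $(s,T,a,w,b)$ for each $s\in[\ell]$, each $T$ in the support of $\mu_s$, each label $a$ of $T$, each $w\in W$ and each label $b$ of $w$. The upper bound of this row is $\mu_s(T)\nu$.

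There is a first-stage variable of cost 1 for each $(T',a',w,b)$ with $T'$ in layer $\ell$. Its coefficient on row $(s,T,a,w,b)$ is $\Pr[T_s=T\mid T_\ell=T']$ if $a'$ restricts to $a$. All its other coefficients are zero, so its coefficients sum to 1 in each layer.

For each $(s,T)$ there are two kinds of recourse variables, all of cost $\ell$:

- (I) For each $w$, one variable covers the rows $(s,T,a,w,b)$ for all $a$ and $b$.
- (II) Take any $v$ and any set of at most $\ell$ pairs $(w,b)$ with $v\sim w$ and pairwise distinct value tuples $b(v)$. One variable covers the rows $(s,T,a,w,b)$ for all $a$ and all pairs in the set.

Each layer has at most $\binom{3n+k}{k}\le(2+n/k)^{O(k)}$ multisets, each with at most $\ell^27^k$ labels. For each $(s,T,v)$ there are at most $(35^q+1)^\ell\le36^k$ variables of kind (II). The law $\mu_\ell$ is multinomial, and the conditional law of $T_s$ given $T_\ell$ is found by enumerating at most $4^k$ outcomes. This gives the stated running time.

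**Satisfiable formulas.** Fix $x\ge0$ and choose a color whose first-stage variables carry a total of at most $|x|/\ell^2$. Call a row or a first-stage variable *true* if it has this color and both of its labels come from a fixed satisfying assignment.

Put mass $\mu_\ell(T')\nu$ on each true variable $(T',a',w,b)$. This purchase costs 1 and covers each true row exactly up to its upper bound. Let $\zeta$ have these demands on the true rows and no other non-anchor demand. Then $f^*(\zeta)\le2$.

Each recourse variable covers at most one true row, since all true pairs $(w,b)$ with $v\sim w$ have the same $b(v)$. Hence $\Lambda$ contains the vector $\lambda$ that equals $\ell$ on the true rows, 1 on the anchor and 0 elsewhere. We have $\lambda^T\zeta=1+\ell^2$. Moreover, $\lambda^TA_i\le\ell^2$ for variables of the chosen color, and $\lambda^TA_i=0$ for the others. Thus

$$f(x,\zeta)\ge|x|+\lambda^T(\zeta-Ax)\ge1+\ell^2, \tag{5}$$

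which proves the first claim.

**Far formulas.** By (3), it suffices to show that $h:=\min(u,Az)$ satisfies $Q(h)\le|z|+\delta$ for every $z\ge0$. Put

$$H_{s,T}(w,b):=\max_ah_{(s,T,a,w,b)}\le\mu_s(T)\nu .$$

We prove the two inequalities

$$Q(h)\le\sum_{s,T}|H_{s,T}|+\frac\delta2,\qquad\qquad\sum_{s,T}|H_{s,T}|\le|z|+\frac\delta2 .\tag{6}$$

For the first inequality, fix $(s,T)$ and abbreviate $H:=H_{s,T}$ and $\mu:=\mu_s(T)$. Call $w$ *heavy* if $\sum_bH(w,b)>\ell\mu\nu$, and *light* otherwise. The rows of a heavy $w$ are covered by $\mu\nu$ units of kind (I), at cost $\ell\mu\nu<\sum_bH(w,b)$.

For each light $w$, divide $H(w,b)$ equally among the $3^q$ tuples $v\sim w$. For each $v$, group the resulting items $(w,b)$ into classes according to $b(v)$, and let $g_v$ be the greatest class demand. By Lemma 5, variables of kind (II) cover all these items at cost at most

$$\sum_{w\text{ light}}\sum_bH(w,b)+\ell\sum_vg_v .$$

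Now consider the following strategies in the $q$-fold game. On a light $w$, the first player answers $b$ with probability $H(w,b)/(\ell\mu\nu)$, and in all remaining cases abstains. On $v$, the second player names a class of greatest demand. They agree with probability $\sum_vg_v/(\ell\mu)$, so $\ell\sum_vg_v\le\ell^2\mu\,2^{-c_0q}$. Summing over $(s,T)$ gives an excess of at most $\ell^32^{-c_0q}\le\delta/2$, as required.

For the second inequality, fix $(w,b)$ and let $F_s(T)$ be a label attaining $H_{s,T}(w,b)$. Define a measure $\omega$ on trajectories $(T_s,a_s)_{s\in[\ell]}$ as follows. Start at $(T',a')$ in layer $\ell$ with mass $z_{(T',a',w,b)}$, run the Markov chain, and restrict the label along the way. Then

$$\omega(T_s=T,\ a_s=a)=(Az)_{(s,T,a,w,b)} .$$

Define $\phi_s\in[0,1]$ on trajectories by

$$\phi_s:=\mathbf 1\{a_s=F_s(T_s)\}\,\frac{h_r}{(Az)_r},\qquad r=(s,T_s,a_s,w,b),$$

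with $0/0:=0$. Then $\int\phi_s\,d\omega=\sum_TH_{s,T}(w,b)$. For $s<s'$, the Markov property, the bound $H_{s',T}(w,b)\le\mu_{s'}(T)\nu$ and (4) give

$$\int\phi_s\phi_{s'}\,d\omega\le\sum_TH_{s',T}(w,b)\Pr\big[F_{s'}(T)\text{ restricts to }F_s(T_s)\ \big|\ T_{s'}=T\big]\le\nu\,2^{-c_0p}.$$

The inequality $\sum_s\phi_s\le1+\sum_{s<s'}\phi_s\phi_{s'}$ holds on $[0,1]^\ell$, because it is multilinear and holds at the vertices. Integrating it yields

$$\sum_{s,T}H_{s,T}(w,b)\le\sum_{T',a'}z_{(T',a',w,b)}+\frac{\ell^2}{2}\,\nu\,2^{-c_0p}.$$

Summing over the at most $7^q/\nu$ pairs $(w,b)$ completes the proof of (6). □

**Corollary 9.** *Consider box instances of input size $N$ that satisfy Assumption 1. No polynomial time algorithm can:*

- *(i) approximate $\rho^*$ within a constant factor, unless P = NP;*
- *(ii) approximate $\rho^*$ within a factor $o(L(N)^2)$, unless Gap-ETH fails;*
- *(iii) approximate $\rho^*-1$ within a factor $2^{(\log N)^{1-\varepsilon}}$ for a fixed $\varepsilon>0$, unless NP has quasi-polynomial time algorithms;*
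- *(iv) find $x$ with $\rho(x)\le o(L(N)^{2/3})\,\rho^*$, unless Gap-ETH fails.*

*Proof.* For (i), take $\delta=1$ and a large constant $\ell$.

For (ii), take $\delta=1$ and $\ell=\lfloor\beta n/\log n\rfloor$ for a small constant $\beta>0$. Then $k=O(\beta n)$, and the logarithm of the construction time is $O(\beta\log(1/\beta))\,n+O(\log^2n)$. Given a polynomial time algorithm, fix $\beta$ so small that the construction and the algorithm together take time $O(2^{\gamma n})$. Since $L(N)=O(n/\log n)=O(\ell)$, the approximation factor is $o(\ell^2)$. The algorithm therefore distinguishes $\rho^*\le2$ from $\rho^*\ge\ell^2/2$, which contradicts Gap-ETH.

For (iii), take $\ell=2$ and $\delta=2^{-\lceil\log n\rceil^K}$. Then $\log N=O(\log^{K+1}n)$, and the optimal regret is either at most $\delta$ or at least $3/2$. For a large constant $K$, the stated factor is eventually below $1/\delta$.

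For (iv), proceed as in (ii), with $\ell$ rounded down to a cube. Add a first-stage variable $x_0$ with column $u$ and cost $\ell^{4/3}$. Variables of kind (I) show that $Q(u)\le\ell^2$. For a far formula, (3) and (6) give $\rho^*\le\ell^{2/3}$, while $x_0\ge1/2$ forces $\rho(x)\ge\ell^{4/3}/2$. For a satisfiable formula, $x_0=1$ gives $\rho^*\le2\ell^{4/3}$. The argument for (5) now gives $f(x,\zeta)\ge\ell^2(1-x_0)$, so $x_0\le1/2$ forces $\rho(x)\ge\ell^2/4$. Any decision within a factor smaller than $\ell^{2/3}/8$ of the optimum thus reveals which case holds. □

Corollary 3 and part (ii) show that, under Gap-ETH, the best polynomial time approximation factor for $\rho^*$ on boxes has order $(\log N/\log\log N)^2$, and that (1) achieves it. Part (iii) explains why the guarantee is stated for the competitive ratio rather than for the regret itself.

A conservative approximation returns a valid bound together with its decision, so part (ii) applies to every such scheme. For algorithms that return only a decision, we have proved the weaker part (iv), and the gap between the exponents $2/3$ and $2$ remains open.

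## A Main Step of the Proof of Proposition 1

We use three identities for a Poisson process $\Pi$ with finite intensity measure $\iota$ and non-negative measurable functions $g$ (see Last and Penrose 2017). Campbell's formula and the exponential formula state that

$$\mathbb E\sum_{\xi\in\Pi}g(\xi)=\int g\,d\iota,\qquad \mathbb E\exp\Big(\sum_{\xi\in\Pi}g(\xi)\Big)=\exp\Big(\int(e^g-1)\,d\iota\Big).$$

Mecke's formula states that

$$\mathbb E\sum_{\xi\in\Pi}g(\xi,\Pi)=\int\mathbb E\,g(\xi,\Pi\cup\{\xi\})\,\iota(d\xi).$$

*Proof of Lemma 2.* Let $V$ be the minimum of $Q(\theta)+\max_iQ((\mathbf 1-\theta)\circ M_i)$ over $\theta\in[0,1]^m$. We take a dual certificate for $V$ and round it to a random benchmark $z$ and a random price vector $\lambda$.

**Duality.** The function being minimized equals the maximum of

$$\sum_r\big(\theta_r\lambda^0_r+(1-\theta_r)w_r\big),\qquad w_r:=\sum_ip_i\lambda^i_rM_{ri},$$

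over $\lambda^0,\dots,\lambda^n\in\Lambda$ and probability vectors $p\in\mathbb{R}^n$. This expression is affine in $\theta$ and linear in $(\lambda^0,p_1\lambda^1,\dots,p_n\lambda^n)$, which ranges over a polytope. By the minimax theorem, some such choice satisfies $V=\sum_r\min(\lambda^0_r,w_r)$.

Lowering entries towards zero keeps a vector in $\Lambda$. We may therefore lower the entries of $\lambda^1,\dots,\lambda^n$ until $w\le\lambda^0$, without changing these minima. Then $w\in\Lambda$ and $V=|w|$.

**Rounding.** Put $G:=e+\ln n$ and $\sigma:=1/(2G)$. Since $1\le\ln G\le\sqrt G$, we have $\sqrt G\le1/\eta\le G$. It follows that

$$\sigma\le\eta,\qquad\sigma\ln(n/\eta)\le1,\qquad\sigma\ln(1/\eta)\ge\frac1{4L(n)} .\tag{7}$$

Let $\Pi$ be a Poisson process of points $(i,t)\in[n]\times[\eta/(n\tau),1/\tau]$ with intensity $\sigma p_i\,t^{-2}dt$. To each point attach the vector $\lambda(i,t)\in\Lambda$ given by

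$$\lambda(i,t)_r:=\lambda^i_r\,\mathbf 1\{\eta\le tM_{ri}\le1\},$$

and define

$$z:=\sum_{(i,t)\in\Pi}t\,\mathbf e_i,\qquad\lambda:=\sum_{(i,t)\in\Pi}\lambda(i,t),\qquad h:=\big(\min(\mathbf 1,Mz)-\tfrac\eta2\mathbf 1\big)^+ .$$

Whenever $M_{ri}>0$, the window $[\eta/M_{ri},1/M_{ri}]$ lies in the range of $t$. Campbell's formula and (7) thus give

$$\mathbb E|z|=\sigma\ln(n/\eta)\le1,\qquad\mathbb E\lambda=\sigma(1/\eta-1)\,w\le w .$$

**A lower bound on $\mathbb E[\lambda^Th]$.** If $(i,t)\in\Pi$ and $\eta\le tM_{ri}\le1$, then $h_r\ge tM_{ri}-\eta/2\ge tM_{ri}/2$. Therefore

$$\mathbb E[\lambda^Th]\ge\sum_{(r,i):\,M_{ri}>0}\frac{\sigma p_i\lambda^i_rM_{ri}}2\int_{\eta/M_{ri}}^{1/M_{ri}}\frac{dt}t=\frac{\sigma\ln(1/\eta)}2\,V\ge\frac V{8L(n)} .\tag{8}$$

**An upper bound on $\mathbb E[\lambda^Th]$.** Put $D_j:=B_j^T\lambda$ and $D:=\max_{j\in[n_y]}D_j$. Since $\lambda\in D\Lambda$, the hypothesis of the lemma gives

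$$\lambda^Th\le D\,Q(h)\le\alpha D(1+|z|).$$

Each point of $\Pi$ adds a number in $[0,1]$ to $D_j$, and $\mathbb ED_j\le B_j^Tw\le1$. For $s>0$ and $b\in[0,1]$, we have $e^{sb}-1\le b(e^s-1)$. The exponential formula hence gives $\mathbb Ee^{sD_j}\le\exp(e^s-1)$. Taking $s=\ln(e+\ln n_y)$ and using Jensen's inequality, we obtain

$$\mathbb ED\le\frac1s\ln\sum_j\mathbb Ee^{sD_j}\le\frac{\ln n_y+e^s-1}{s}\le2L(n_y).$$

Adding one point to $\Pi$ raises $D$ by at most 1. Mecke's formula therefore gives

$$\mathbb E\big[D\,|z|\big]\le(\mathbb ED+1)\,\mathbb E|z|\le\mathbb ED+1 .$$

Consequently, $\mathbb E[\lambda^Th]\le\alpha(4L(n_y)+1)\le5\alpha L(n_y)$. Together with (8), this yields $V\le40L(n)L(n_y)\,\alpha$. □
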